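\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{fact}{Fact}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How Much Does It Cost to Hide Our Preferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A selector who hires in public tells every observer something about how she ranks the candidates. Grining, Klonowski and Sulkowska measured this leak in the secretary problem by $(\ep,\delta)$-differential privacy with respect to swaps of two candidates at most $l$ ranks apart. They found the privacy of one mechanism, a mixture of the classical algorithm and a blind choice. We ask how accurate the best private algorithm is.

For all $n,l,\ep,\delta$ we show that the optimal probability of selecting the best of $n$ candidates lies between $\Phi^{1/(1-\Phi)}$ and $\Phi$, where $\Phi$ is the explicit optimum of a private selector who sees all candidates at once. Thus, under strong privacy, deciding online costs only a factor $1-o(1)$. For $l=1$, $\delta=0$ and large $n$ the optimum is $1-e^{-\ep}-\exp(-\Theta(\sqrt{\ep}\,e^{1/\ep}))$ as $\ep\to0$, whereas the mixture succeeds with probability $O(1/n)$. We also find the exact limit of the optimum when $l\to\infty$, and give a one-parameter algorithm that is more private than the mixture at every intermediate level of accuracy.
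\end{abstract}

\section{Introduction}

An employer filling a post or a tenant looking for a flat has to answer each offer before seeing the next one. The accepted offer is usually known to others, and it is evidence about the ranking behind the decision. A selector who wants to keep this ranking secret has to settle for a worse offer from time to time. This paper is about how often that is necessary.

The standard model of such decisions is the \textit{secretary problem}. One observes the relative ranks of $n$ candidates arriving in random order and tries to stop at the best of them. The optimal probability of success tends to $1/e$ \cite{Lindley}; see \cite{Ferguson} for the history. Rogerson \cite{Rogerson} computed the distribution of the rank chosen by the optimal algorithm. Gianini and Samuels \cite{GS} studied a version with infinitely many candidates arriving in continuous time, which will be our main tool.

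Grining, Klonowski and Sulkowska \cite{GKS} brought \textit{differential privacy} \cite{DMNS,DR} into this problem. They require that the distribution of the chosen candidate changes little when two candidates at most $l$ places apart are swapped in the selector's ranking. Their main theorem gives, for constant $l$, the privacy parameters of the \textit{$p$-mix}, which plays the classical algorithm with probability $p$ and otherwise takes the first candidate. They also show that for $l\to\infty$ and bounded $\ep$ the probability of success cannot exceed $\delta$ by a constant, and they raise the question whether other algorithms do better than the $p$-mix. We know of no later improvement in their model. Azize et al.\ \cite{AMRP} recently found optimal stopping rules under local differential privacy, but there the values come from known distributions and it is the candidates who are protected.

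Two other lines of work are close to our methods. In offline private selection, the exponential mechanism \cite{MT} chooses a candidate with probability exponential in its score, and permute-and-flip \cite{MS} scans the candidates in random order and accepts each by a coin whose bias depends on its gap to the best score. We use similar coins, although our selector knows only relative ranks. In the theory of prophet inequalities, Brustle et al.\ \cite{BCDV} proved that an online player who knows the distribution of the values needs $\Theta(\log\log(1/\eta))$ times as many observations as an offline player to come within a factor $1-\eta$ of him. Our doubly exponential bound is a relative of theirs. Comparisons of rank-based threshold rules with the best candidate of a random subsample appear in the work of Correa et al.\ \cite{CCES}.

\subsection{Results}

Let $W_n=W_n(l,\ep,\delta)$ be the largest probability of choosing the best candidate over all $(\ep,\delta)$-differentially private stopping times. The $p$-mix can be very far from $W_n$. Its blind choice spreads probability over all $n$ ranks, while privacy calls for it mostly on the ranks close to the top. For $l=1$ the $p$-mix achieves $O(1/n)$ when $\delta=0$ and $0<\ep<1$, and $\Theta(\delta)$ when $\ep=0$ and $n\to\infty$. We show that the limiting optimal values are of order $\ep$ and $\sqrt\delta$, respectively.

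\medskip
\textbf{Main results}
\begin{itemize}
\item For all parameters, $\Phi^{1/(1-\Phi)}\le W_n\le\Phi$, where $\Phi$ is the offline optimum (Theorem~\ref{thm:all}). Hence $W_n\sim\Phi$ whenever $\Phi\to0$, and, with absolute constants,
\[
W_n=\Theta\Bigl(\min\Bigl\{1,\ \frac1n+\frac{e^\ep-1}{l}+\sqrt{\frac\delta l}+\delta\Bigr\}\Bigr)
\]
(Corollary~\ref{cor:order}).
\item For every $p\in(0,1)$ we give an algorithm with accuracy at least $p/e$ whose privacy region is strictly larger than the limiting region of the $p$-mix (Theorem~\ref{thm:taper}). For $l=1$, $\ep=0.5$ and $\delta=0.05$ it raises the accuracy from about $0.127$ to $0.346$.
\item For $l=1$, $\delta=0$ and large $n$, the gap between the offline and the online optimum is $\exp(-\Theta(\sqrt\ep\,e^{1/\ep}))$ as $\ep\to0$ (Theorem~\ref{thm:pure}).
\item For $l\to\infty$ we find the exact limit of $W_n$ (Theorem~\ref{thm:strong}). If $\delta=0$ and $e^\ep/l\to x\le1$, it equals $xe^{-x}$. This is a sharp form of the impossibility result of \cite{GKS}.
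\end{itemize}
Together these results determine $W_n$ up to a factor $1+o(1)$ whenever $n\to\infty$ and either $l\to\infty$ or $\ep+\delta\to0$. They do not give its exact limit when $l$, $\ep$ and $\delta$ are all fixed. The proof of Theorem~\ref{thm:pure} rests on matching bounds on how well an online selector can imitate a geometric distribution of ranks (see the Appendix).

\section{Formal model}

\subsection{Stopping time}

We use the model of \cite{GKS}. There are $n\ge2$ candidates $C_1,\dots,C_n$. The \textit{qualification ordering} is a permutation $\sigma$, and $C_{\sigma_k}$ is the candidate of \textit{rank} $k$, rank $1$ being the best. The candidates arrive according to a uniformly random permutation $\tau$. The \textit{relative rank} of the $i$th arrival is its rank among the first $i$ arrivals. The relative ranks are independent, and the $i$th one is uniform on $\{1,\dots,i\}$.

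A \textit{stopping time} $M$ takes values in $\{1,\dots,n\}$. For each $\sigma$, whether $M=i$ is decided by the first $i$ relative ranks and the selector's own coins. We write $CM(\sigma,\tau)$ for the selected candidate and $R$ for its rank. We call $M$ \textit{rank-based} if it uses the same decision rule for every $\sigma$. Put
\[
q_{k,n}=\frac1{n!}\sum_\sigma\P[CM(\sigma,\tau)=C_{\sigma_k}].
\]
The \textit{accuracy} of $M$ is $q_{1,n}$. Our algorithms are rank-based, so for them all terms of this average are equal. Our results are therefore unchanged if accuracy is measured at the worst $\sigma$. We write $x^+=\max\{x,0\}$ and put $0^0=1$.

\subsection{Secretary problem}

Without privacy the optimal accuracy tends to $1/e$ \cite{Lindley}. The optimal algorithm selects rank $k$ with probability tending to $a_k/e$ \cite{Rogerson}, where
\[
a_k=\sum_{s=k}^\infty\frac1s\Bigl(1-\frac1e\Bigr)^s=\int_{1/e}^1(1-t)^{k-1}\,\frac{dt}{t}.
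\]

We describe our algorithms in the infinite model of \cite{GS}. There the candidates are $1,2,\dots$, named by their ranks, and they arrive at independent times $T_1,T_2,\dots$, uniform on $(0,1)$. Candidate $k$ has relative rank $J_k=1+|\{i<k:T_i<T_k\}|$.

\begin{definition}
A \emph{schedule} is a sequence of measurable functions $1\ge\alpha_1(t)\ge\alpha_2(t)\ge\dots\ge0$ on $(0,1)$ such that $h(t)=\frac1t\sum_j\alpha_j(t)$ is bounded. Let $U_1,U_2,\dots$ be further independent uniform variables on $(0,1)$. Candidate $k$ is \emph{marked} if $U_k\le\alpha_{J_k}(T_k)$. The earliest marked candidate, if there is one, is the \emph{winner}. By $q_k$ we denote the probability that $k$ is the winner.
\end{definition}

\subsection{Differential privacy}

Throughout the paper $1\le l\le n-1$, $\ep\ge0$ and $0\le\delta<1$. We abbreviate
\[
\lambda=e^{-\ep},\qquad\theta=1-e^{-\ep}.
\]
Two qualification orderings are at distance $1$ in the metric $d_l$ if they differ by a swap of two candidates whose ranks are at most $l$ apart.

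\begin{definition}[\cite{GKS}]\label{df:dp}
A stopping time $M$ is \emph{$(\ep,\delta)$-differentially private} with respect to $d_l$, or $(\ep,\delta)$-DP, if
\[
\P[CM(\sigma,\tau)\in A]\le e^\ep\,\P[CM(\rho,\tau)\in A]+\delta
\]
for every set $A$ of candidates and all $\sigma,\rho$ at distance $1$. By $W_n(l,\ep,\delta)$ we denote the supremum of the accuracies of such stopping times.
\end{definition}

The probabilities here are over $\tau$ and the selector's coins. We recall the main theorem of \cite{GKS} in its limiting form. It is used only for comparison.

\begin{fact}[{\cite[Theorem 4]{GKS}}]\label{fact:pmix}
Let $l$ and $p\in(0,1]$ be constant and let $n\to\infty$. The accuracy of the $p$-mix tends to $p/e$, and the limiting region of pairs $(\ep,\delta)$ for which it is private is
\begin{equation}\label{eq:pmix}
\delta\ge\frac pe\,(1-e^\ep a_{l+1}).
\end{equation}
\end{fact}
Thus, if $e^\ep a_{l+1}<1$, the best limiting accuracy of a private $p$-mix is $\min\{1/e,\ \delta/(1-e^\ep a_{l+1})\}$.

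\section{General results}

This section reduces privacy to inequalities between the numbers $q_{k,n}$, derives the offline bound, and shows how a schedule yields a private algorithm for any finite $n$. For rank-based stopping times the first lemma is essentially \cite[Theorem 2]{GKS}.

\begin{lemma}\label{lem:ranks}
Every $(\ep,\delta)$-DP stopping time satisfies
\begin{equation}\label{eq:ranks}
q_{k,n}\le e^\ep q_{k',n}+\delta\qquad\text{whenever }|k-k'|\le l.
\end{equation}
A rank-based stopping time satisfying \eqref{eq:ranks} is $(\ep,\delta)$-DP. In the definition of $W_n$ it is enough to consider rank-based stopping times.
\end{lemma}
\begin{proof}
Let $\rho$ be $\sigma$ with positions $k$ and $k'$ swapped. Apply Definition~\ref{df:dp} to $A=\{C_{\sigma_k}\}=\{C_{\rho_{k'}}\}$ and average over $\sigma$. This gives \eqref{eq:ranks}. For a rank-based stopping time, the output distributions under $\sigma$ and $\rho$ differ only in that two candidates exchange the masses $q_{k,n}$ and $q_{k',n}$. A set containing both or neither of them keeps its probability, and \eqref{eq:ranks} covers the other sets. Finally, given any $M$, draw a uniform $\sigma'$ and use the decision rule that $M$ has for $\sigma'$. This stopping time is rank-based and has the same $q_{k,n}$ as $M$. \qed
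\end{proof}

\begin{definition}\label{df:phi}
Let $F(x)=e^{-\ep}(x-\delta)^+$ and let $F^i$ be its $i$th iterate. Put $\phi_k(c)=F^{\lceil(k-1)/l\rceil}(c)$. By $\Phi=\Phi_n(l,\ep,\delta)$ we denote the unique $c\in(0,1)$ for which $\sum_{k=1}^n\phi_k(c)=1$.
\end{definition}
The sum is continuous and strictly increasing in $c$, equals $0$ at $c=0$ and exceeds $1$ at $c=1$, so $\Phi$ is well defined. The next fact is the usual chaining argument of differential privacy (cf.\ \cite{DR}). Distributions with such a staircase shape are familiar from \cite{GV}.

\begin{fact}\label{fact:offline}
Every probability vector satisfying \eqref{eq:ranks} has $q_{1,n}\le\Phi$, and the vector $(\phi_k(\Phi))_{k\le n}$ satisfies \eqref{eq:ranks}. Thus $\Phi$ is the optimal accuracy of a private selector who sees all candidates at once.
\end{fact}
\begin{proof}
Inequality \eqref{eq:ranks} says that $q_{k',n}\ge F(q_{k,n})$. As $F$ is non-decreasing, we get $q_{k,n}\ge\phi_k(q_{1,n})$, and summing over $k$ gives $q_{1,n}\le\Phi$. The second claim holds because $F(x)\le x$ and the exponents $\lceil(k-1)/l\rceil$ of two ranks at most $l$ apart differ by at most one. \qed
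\end{proof}

We turn to schedules. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $t$, and let $N_k(t)=1+\xi_1+\dots+\xi_{k-1}$. For $k<k'$ we have
\begin{equation}\label{eq:coupling}
N_k(t)\le N_{k'}(t)\le N_k(t)+k'-k\le k'.
\end{equation}
The following formula is of a standard kind for the infinite model, and we include its proof for completeness.

\begin{lemma}\label{lem:formula}
For every schedule,
\[
q_k=\int_0^1S(t)\,\E\,\alpha_{N_k(t)}(t)\,dt,\qquad\text{where}\quad S(t)=\exp\Bigl(-\int_0^th(s)\,ds\Bigr).
\]
In particular, $q_k$ is non-increasing in $k$.
\end{lemma}
\begin{proof}
Given $T_k=t$, the variable $J_k$ is distributed as $N_k(t)$. For every $j$ we have $\sum_k\P[N_k(t)=j]=1/t$. Hence the expected number of marked candidates is $\int_0^1h<\infty$, and almost surely there is a winner whenever somebody is marked.

Define $S(t)$ for the moment as the probability that nobody is marked before time $t$. Condition on the set of candidates arriving before $t$, which is almost surely infinite. Listed from the best, they have independent arrival times uniform on $(0,t)$, and their marks depend only on these times and their own coins. So the conditional probability that none of them is marked is $S(t)$, whatever the set is. The same is true if we also condition on $T_k=t$, and then the set determines $J_k$. This proves the formula for $q_k$. Restricting it to arrivals before $t$ and summing over $k$ gives $1-S(t)=\int_0^tS(s)h(s)\,ds$, whose solution is the stated exponential. \qed
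\end{proof}

\begin{definition}
The \emph{realization} of a schedule for $n$ candidates is the following rank-based stopping time. The selector draws $n$ independent uniform times and gives the $i$th smallest to the $i$th arrival. She adds dummy candidates $n+1,n+2,\dots$ with their own uniform times, and draws the coins of all candidates. If the winner is a real candidate, she selects it. Otherwise she selects the last real candidate.
\end{definition}
This can be done online, since the relative ranks of the dummies depend only on the times she has drawn. As $\tau$ is uniform, the real and dummy candidates together follow the infinite model.

\begin{lemma}\label{lem:transfer}
Suppose that a schedule, or a random mixture of schedules, satisfies
\[
q_k\le e^\ep q_{k'}+\delta\qquad\text{for }1\le k<k'\le\min\{k+l,n\}.
\]
Then its realization is $(\ep,\delta)$-DP and has accuracy at least $q_1$.
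\end{lemma}
\begin{proof}
We have $q_{k,n}=q_k+f_k$, where $f_k$ is the probability that $k$ is the last real arrival and there is no real winner. We claim that $f_k\le f_{k+1}$ and $q_{k+1,n}\le q_{k,n}$ for $k<n$. Both inequalities are preserved by mixing, so consider a single schedule.

Exchange $(T_k,U_k)$ with $(T_{k+1},U_{k+1})$, which preserves the measure. If arrivals are identified by their times, the exchange changes the relative rank of only one arrival, the later of these two. That relative rank is smaller by one when the arrival is candidate $k$ than when it is candidate $k+1$.

Suppose that $k$ is the last real arrival and there is no real winner. After the exchange $k+1$ is the last real arrival, no mark has been added, and the dummies keep their marks. So there is still no real winner, and $f_k\le f_{k+1}$. Next, suppose that $k+1$ is selected at time $t$. After the exchange $k$ arrives at time $t$, the marks before $t$ are the same, and the arrival at $t$ keeps its mark if it had one. So $k$ is selected, and $q_{k+1,n}\le q_{k,n}$.

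For $k<k'\le\min\{k+l,n\}$ we now get $q_{k,n}\le e^\ep q_{k'}+\delta+f_{k'}\le e^\ep q_{k',n}+\delta$ and $q_{k',n}\le q_{k,n}$. Lemma~\ref{lem:ranks} finishes the proof. \qed
\end{proof}

\section{Hiding preferences}

The algorithms in this section sometimes accept a candidate who is not the best so far, with a probability that decreases with its relative rank. By \eqref{eq:coupling}, candidates with close ranks have close relative ranks. Hence a slow decrease of the acceptance probabilities gives a slow decrease of $q_k$, which is what privacy requires.

\subsection{Optimal accuracy for arbitrary parameters}

Our first schedule takes its acceptance probabilities from the optimal offline distribution.

\begin{theorem}\label{thm:all}
For all $n\ge2$, $1\le l\le n-1$, $\ep\ge0$ and $0\le\delta<1$,
\[
\Phi^{1/(1-\Phi)}\le W_n(l,\ep,\delta)\le\Phi,\qquad\text{where }\Phi=\Phi_n(l,\ep,\delta).
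\]
\end{theorem}
\begin{remark}\label{rem:ratio}
The ratio of the two bounds is $\Phi^{\Phi/(1-\Phi)}$. It is always at least $1/e$, and it is $1-O(\Phi\ln(1/\Phi))$ as $\Phi\to0$. As $\Phi\to1$, the lower bound tends to the classical value $1/e$.
\end{remark}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:ranks} and Fact~\ref{fact:offline}. For the lower bound let $\nu=1/\Phi$ and $t_0=\Phi^{\Phi/(1-\Phi)}$, so that $t_0^{\nu-1}=1/\nu$. Put $\alpha_j(t)=\phi_j(\Phi)/\Phi$ for $t\ge t_0$ and $j\le n$, and $\alpha_j(t)=0$ otherwise. For $t\ge t_0$ we have $h(t)=\nu/t$ and $S(t)=(t_0/t)^\nu$. By Lemma~\ref{lem:formula},
\[
q_1=\int_{t_0}^1S(t)\,dt=\frac{t_0-t_0^\nu}{\nu-1}=\frac{t_0}{\nu}=\Phi^{1/(1-\Phi)}.
\]
Let $k<k'\le\min\{k+l,n\}$ and $t\ge t_0$. By \eqref{eq:coupling}, the numbers $N_k(t)$ and $N_{k'}(t)$ are at most $n$ and differ by at most $l$. Hence Fact~\ref{fact:offline} gives
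\[
\alpha_{N_k(t)}(t)\le e^\ep\alpha_{N_{k'}(t)}(t)+\delta/\Phi.
\]
Taking expectations and integrating against $S$ over $(t_0,1)$ we obtain $q_k\le e^\ep q_{k'}+\delta q_1/\Phi\le e^\ep q_{k'}+\delta$. Now apply Lemma~\ref{lem:transfer}. \qed
\end{proof}

\begin{example}
Fix $l$ and let $n\to\infty$. For $\delta=0$ we have $\Phi\to(e^\ep-1)/(e^\ep-1+l)$, so the optimal accuracy is $(1+o(1))\,\ep/l$ as $\ep\to0$. For $\ep=0$ the limit $c$ of $\Phi$ solves $c+l\sum_{i\ge1}(c-i\delta)^+=1$, so the optimal accuracy is $(1+o(1))\sqrt{2\delta/l}$ as $\delta\to0$. The corresponding values for the $p$-mix are $0$ and $\delta/(1-a_{l+1})$.
\end{example}

\begin{corollary}\label{cor:order}
Uniformly in all four parameters, both $W_n$ and $\Phi$ are
\[
\Theta\bigl(\min\{1,\ 1/n+(e^\ep-1)/l+\sqrt{\delta/l}+\delta\}\bigr).
\]
\end{corollary}
\begin{proof}
By Remark~\ref{rem:ratio} it suffices to estimate $\Phi$. Clearly $\Phi\ge1/n$ and $\Phi\ge\delta$. From $F^i(x)\le\lambda^ix$ and $F^i(x)\le(x-i\delta)^+$ we get, for $\ep>0$ and $\delta>0$ respectively,
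\[
1\le\Phi+\frac{l\,\Phi}{e^\ep-1}\qquad\text{and}\qquad1\le\Phi+\frac{l\,\Phi^2}{2\delta}.
\]
This proves the lower bound.

If $\ep=\delta=0$, then $\Phi=1/n$. Otherwise let $m=\lfloor\Phi/(2\theta\Phi+2\delta)\rfloor$. Since $F(x)\ge x-\theta x-\delta$, we have $\phi_k(\Phi)\ge\Phi/2$ for $k\le ml$, and so $\Phi\min\{n,ml\}\le2$. If $m\ge1$, it follows that $\Phi\le2/n$ or $l\Phi^2\le8(\theta\Phi+\delta)$. In the latter case $\Phi\le8(e^\ep-1)/l+\sqrt{8\delta/l}$. If $m=0$ and $\theta\le1/4$, then $\Phi\le4\delta$. Finally, if $\theta>1/4$, then $lF(\Phi)\le1$ gives $\Phi\le\delta+e^\ep/l\le\delta+4(e^\ep-1)/l$. \qed
\end{proof}

\subsection{A replacement for the $p$-mix}

For moderate $\ep$ and $\delta$ it is useful to have a family of algorithms that ends at the classical one, as the $p$-mix does. The function $z\mapsto z\exp(-e^{1-1/z})$ maps $(0,1]$ increasingly onto $(0,1/e]$. Indeed, its logarithmic derivative is $u(1-ue^{1-u})$ with $u=1/z$, and this is positive for $u>1$.

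\begin{definition}
For $p\in(0,1]$ let $t_0=p/e$ and let $z\in(0,1]$ satisfy $z\exp(-e^{1-1/z})=t_0$. The \emph{$p$-taper} is the schedule with $\alpha_j(t)=0$ for $t<t_0$ and
\[
\alpha_j(t)=\bigl((1-z/t)^+\bigr)^{j-1}\qquad\text{for }t\ge t_0.
\]
We put $X=\min\{t_0e^U,z\}$, where $U$ is uniform on $(0,1)$, and $b_k(p)=\E(1-X)^{k-1}$.
\end{definition}

\begin{lemma}\label{lem:taper}
The $p$-taper has $q_k=\frac pe\,b_k(p)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
For $t\ge t_0$ we have $h(t)=1/\min\{t,z\}$ and, by the binomial theorem, $\E\,\alpha_{N_k(t)}(t)=(1-\min\{t,z\})^{k-1}$. So $S(t)=t_0/t$ on $[t_0,z]$ and $S(t)=(t_0/z)e^{1-t/z}$ on $[z,1]$. Lemma~\ref{lem:formula} gives
\[
q_k=t_0\int_{t_0}^z(1-t)^{k-1}\frac{dt}t+t_0\bigl(1-e^{1-1/z}\bigr)(1-z)^{k-1}.
\]
The variable $X$ has density $1/t$ on $(t_0,z)$ and an atom at $z$ of mass $1-\ln(z/t_0)=1-e^{1-1/z}$. \qed
\end{proof}

\begin{theorem}\label{thm:taper}
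Let $p\in(0,1]$. For every $n$ and $l$, the realization of the $p$-taper has accuracy at least $p/e$ and is $(\ep,\delta)$-DP whenever
\begin{equation}\label{eq:taper}
\delta\ge\frac pe\,\bigl(1-e^\ep b_{l+1}(p)\bigr).
\end{equation}
Moreover, $b_{l+1}(1)=a_{l+1}$, and for $p<1$ we have $b_{l+1}(p)>\max\{a_{l+1},(1-p)^l\}$.
\end{theorem}
\begin{remark}
Condition \eqref{eq:taper} is \eqref{eq:pmix} with $a_{l+1}$ replaced by a larger number, which is continuous in $p$ and tends to $1$ as $p\to0$. Hence a private taper has strictly larger limiting accuracy than every private $p$-mix, unless $\ep=\delta=0$ or the $p$-mix already attains $1/e$.
\end{remark}
\begin{proof}
Both $(1-X)^{k-1}$ and $(1-X)^l$ are non-increasing functions of $X$, so their covariance is non-negative. By Lemma~\ref{lem:taper} this means that $q_{k+l}\ge b_{l+1}(p)q_k$. For $k<k'\le k+l$ we get
\[
q_k-e^\ep q_{k'}\le q_k\bigl(1-e^\ep b_{l+1}(p)\bigr)\le\frac pe\bigl(1-e^\ep b_{l+1}(p)\bigr)^+\le\delta,
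\]
and Lemma~\ref{lem:transfer} applies. For the last claim note that $a_{l+1}=\E(1-e^{U-1})^l$ and $X\le pe^{U-1}<p$, with $X=e^{U-1}$ when $p=1$. \qed
\end{proof}

\begin{example}
Take $l=1$ and $\ep=0.5$, as in the examples of \cite{GKS}. Here $b_2(p)=1-(z-t_0)-z(1-e^{1-1/z})$. For $z=0.4$ we get $t_0>0.32$ and $b_2(p)>0.609>e^{-0.5}$, so the taper has accuracy above $0.32$ with $\delta=0$. For $z=0.5$ we get $0.346<t_0<0.347$ and $b_2(p)>0.53$, so it has accuracy above $0.346$ with $\delta=0.05$. The limiting accuracies of the $p$-mix in these two cases are $0$ and about $0.127$. No algorithm, private or not, exceeds $0.368$ in the limit.
\end{example}

\subsection{Pure differential privacy in the metric $d_1$}

Let $l=1$ and $\delta=0$. As $n\to\infty$, the optimal offline distribution tends to the geometric distribution $\theta\lambda^{k-1}$, and $\Phi\to\theta$. The taper with $z=\theta$ has $X\le\theta$ and therefore satisfies \eqref{eq:taper}. Thus $W_n(1,\ep,0)\ge\theta\exp(-e^{1-1/\theta})$ for all $n$ and $\ep>0$, and the cost of deciding online is at most exponentially small in $1/\ep$. The true cost is much smaller.

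\begin{theorem}\label{thm:pure}
There are absolute constants $c_1,c_2,\ep_0>0$ such that for every $0<\ep\le\ep_0$
\begin{align*}
W_n(1,\ep,0)&\ge1-e^{-\ep}-\exp\bigl(-c_1\sqrt\ep\,e^{1/\ep}\bigr)&&\text{for all }n,\\
W_n(1,\ep,0)&\le1-e^{-\ep}-\exp\bigl(-c_2\sqrt\ep\,e^{1/\ep}\bigr)&&\text{for all }n\ge n_0(\ep).
\end{align*}
\end{theorem}
\begin{proof}
Since $1/\theta=1/\ep+O(1)$, the quantities $\sqrt\theta\,e^{1/\theta}$ and $\sqrt\ep\,e^{1/\ep}$ are of the same order.

Theorem~\ref{thm:imitate} in the Appendix gives a schedule with $q_k=\theta\lambda^{k-1}-r_k$, where $s\ge r_1\ge r_2\ge\dots\ge0$ and $s=\exp(-c\sqrt\theta\,e^{1/\theta})$. This schedule may violate privacy slightly. As $r_k\le\min\{s,\lambda^{k-1}\}$ and $\sqrt\lambda\le1-\theta/2$, the violation is
\[
\lambda q_k-q_{k+1}=r_{k+1}-\lambda r_k\le\theta r_k\le\theta\sqrt s\,(1-\theta/2)^{k-1}.
\]
We cancel it with the taper having $z=\theta/2$, whose probabilities we denote by $q_k'$. For this taper $t_0\ge\theta/(2e)$ and $X\le\theta/2$, so Lemma~\ref{lem:taper} gives
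\[
q'_{k+1}-\lambda q'_k=t_0\,\E\bigl[(1-X)^{k-1}(\theta-X)\bigr]\ge\frac{\theta^2}{4e}(1-\theta/2)^{k-1}.
\]
Play the taper with probability $\mu=4e\sqrt s/\theta$, which is less than $1$ for small $\ep$, and the first schedule otherwise. The probabilities $\bar q_k$ of this mixture satisfy $\lambda\bar q_k\le\bar q_{k+1}$ for all $k$. By Lemma~\ref{lem:transfer},
\[
W_n(1,\ep,0)\ge(1-\mu)(\theta-s)\ge\theta-12\sqrt s,
\]
which proves the first bound.

Let $\eta=\exp(-C\sqrt\theta\,e^{1/\theta})$, with $C$ from Theorem~\ref{thm:impossible} in the Appendix. Suppose that a private rank-based stopping time has $q_{1,n}\ge(1-\eta)\theta$. By \eqref{eq:ranks}, $q_{k,n}\ge(1-\eta)\theta\lambda^{k-1}$ for all $k\le n$, so $\P[R>m]\le\eta+\lambda^m$ for all $m$. Theorem~\ref{thm:impossible} excludes this for large $n$. Hence $W_n(1,\ep,0)\le\theta-\theta\eta$, which proves the second bound. \qed
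\end{proof}

\subsection{Strong metrics}

Let $l\to\infty$. Corollary~\ref{cor:order} shows that a constant accuracy with $\delta\to0$ requires $\ep\ge\ln l-O(1)$. We now find the trade-off in this range exactly.

\begin{theorem}\label{thm:strong}
Let $l$, $\ep$ and $\delta$ depend on $n$ so that $l\to\infty$, $e^\ep/l\to x\in[0,\infty]$ and $\delta\to\delta_0$. Let $t_0$ be the smallest $t\in[1/e,1]$ such that $t\ln(1/t)\le\delta_0+xt$. Then
\[
W_n(l,\ep,\delta)\xrightarrow{n\to\infty}t_0\ln(1/t_0).
\]
In particular, for $\delta_0=0$ the limit is $xe^{-x}$ if $x\le1$, and $1/e$ if $x\ge1$.
\end{theorem}
\begin{proof}
\textit{Upper bound.} For $t_0=1/e$ it holds even without privacy. So let $t_0>1/e$. Then $x$ is finite and $t_0\ln(1/t_0)=\delta_0+xt_0$. Put $m=\lfloor\sqrt l\rfloor$ and $\beta=1+\ln t_0\in(0,1]$. Take private rank-based stopping times and pass to a subsequence along which $q_{1,n}\to c$ and $\P[R>m]\to\mu$. One of the ranks $m+1,\dots,l+1$ has probability at most $\P[R>m]/(l+1-m)$, so \eqref{eq:ranks} gives
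\begin{equation}\label{eq:strong1}
c\le\delta_0+x\mu.
\end{equation}

Consider the payoff $\one\{R=1\}+\beta\one\{R>m\}$. If we stop at step $i$ on relative rank $1$, its conditional expectation is at most
\[
i/n+\beta(1-i/n)^m\le\max\{i/n,\beta\}+o(1),
\]
uniformly in $i$. On any other relative rank it is at most $\beta$. So the expected payoff is at most $V_0+o(1)$, where $V_0$ is the value of the game that pays $i/n$ for stopping on relative rank $1$ at step $i$, and $\beta$ for not stopping at all. Backward induction, as in \cite{Lindley}, gives $V_n=\beta$ and $V_{i-1}=V_i+\frac1i(i/n-V_i)^+$. Let $s$ be the largest index with $V_s\ge s/n$; for large $n$ we have $s\ge1$. Since $V_i$ is non-increasing in $i$, we have $V_0=V_s$. For $i>s$ the recursion reads $\frac{V_{i-1}}{i-1}=\frac{V_i}i+\frac1{n(i-1)}$. Therefore
\[
V_0=\frac sn\Bigl(\beta+\sum_{i=s}^{n-1}\frac1i\Bigr)\le\frac sn\Bigl(\beta+\ln\frac ns\Bigr)+\frac1n\le e^{\beta-1}+\frac1n,
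\]
and so $c+\beta\mu\le t_0$. If $\mu\ge t_0$, this gives $c\le t_0\ln(1/t_0)$. If $\mu\le t_0$, then \eqref{eq:strong1} gives the same.

\textit{Lower bound.} We may assume that $t_0<1$. As $W_n$ is monotone in $\ep$, the case $x=\infty$ follows from the case $x=1$, so let $x$ be finite. Fix $t_1\in(t_0,1)$ and put $c=t_0\ln(t_1/t_0)<\delta_0+xt_0$. Our schedule marks nobody before $t_0$, and on $[t_0,t_1)$ it marks exactly the arrivals of relative rank $1$. If $x=0$, it marks nobody afterwards. Then $q_k\le q_1=c<\delta$ for large $n$, and Lemma~\ref{lem:transfer} applies.

If $x>0$, then $\ep=\ln l+O(1)$. For large $n$ define $\kappa\in(0,1)$ by $\kappa^l=2e^{-\ep}$, and put $\alpha_j(t)=\kappa^{(j-l)^+}$ for $t\ge t_1$. We have $\kappa^{\sqrt l}\to1$ and $\nu:=\sum_j\kappa^{(j-l)^+}=l+O(l/\ln l)$. Hence
\[
I:=\int_{t_1}^1S(t)\,dt=\frac{t_0}{t_1}\cdot\frac{t_1-t_1^\nu}{\nu-1}\sim\frac{t_0}l,\qquad e^\ep I\to xt_0.
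\]
Write $q_k=q'_k+q''_k$ for the contributions of the times before and after $t_1$. Lemma~\ref{lem:formula} and \eqref{eq:coupling} give
\[
q_1=c+I,\qquad q'_k\le(1-t_0)^{k-1},\qquad q''_k\le\tfrac12e^\ep q''_{k+l},\qquad q''_{k+l}\ge I\kappa^k.
\]
For large $n$ and all $k\le\sqrt l$ we have $q_k\le c+I\le\delta+e^\ep I\kappa^{\sqrt l}\le\delta+e^\ep q_{k+l}$. For large $n$ and all $k>\sqrt l$ we have $(1-t_0)^{k-1}\le\frac12e^\ep I\kappa^k$, because $\kappa\to1$. So for these $k$ both $q_k'$ and $q_k''$ are at most $\frac12e^\ep q_{k+l}$. As $q_k$ is non-increasing, Lemma~\ref{lem:transfer} applies again.

In both cases $\liminf W_n\ge c$, and it remains to let $t_1\to1$. \qed
\end{proof}

The limit in Theorem~\ref{thm:strong} is positive unless $x=\delta_0=0$. In that case $\Phi\to0$ by Corollary~\ref{cor:order}, and the same holds when $n\to\infty$ and $\ep+\delta\to0$. In these remaining cases Theorem~\ref{thm:all} gives $W_n\sim\Phi$.

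\section{Conclusions and Future Work}

We have determined the optimal accuracy of a private stopping time in the secretary problem up to a constant factor for all parameters, and up to a factor $1+o(1)$ when the privacy parameters are small or the metric is strong. Under strong privacy almost all of the loss is due to privacy itself, and an online selector does nearly as well as an offline one.

The exact limit of $W_n$ for fixed $l$, $\ep$ and $\delta$ remains open in general. There the ratio of the lower bound of Theorem~\ref{thm:all} to the limiting upper bound $\min\{\Phi,1/e\}$ is at least $e^{-1/(e-1)}>0.55$. The linear programming method of Buchbinder, Jain and Singh \cite{BJS} may help to close this gap. It would also be interesting to find the order of $\Phi-W_n$ for $l\ge2$ or $\delta>0$, and to treat an observer who sees the order of arrivals as well as the chosen candidate.

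\section*{Appendix}

Here we prove the two results used in Theorem~\ref{thm:pure}. The geometric distribution $\theta\lambda^{k-1}$ is the distribution of the rank of the best candidate arriving before time $\theta$. So we compare an online selector with an offline one who sees $1/\theta$ times fewer candidates, as \cite{BCDV} does for values with a known distribution. Our selector sees only relative ranks, she has to match the probability of each rank, and we need the exact order of the exponent.

We rescale time by $u=t/\theta$ and write
\[
\gamma(u)=1-\frac1u,\qquad L(u)=-\ln\gamma(u).
\]
The function $L$ is decreasing on $(1,\infty)$ and $L(1/\theta)=\ep$. For $u\ge3/2$,
\begin{equation}\label{eq:L}
1\le uL(u)\le2,\qquad|uL'(u)|\le2,\qquad\frac1{uL(u)}=1-\frac1{2u}+O(u^{-2}).
\end{equation}
All implied constants below are absolute.

\subsection*{A\quad Imitating the geometric distribution}

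We construct thresholds $1=u_1<u_2<\cdots$ that do not depend on $\theta$. The interval $[u_j,u_{j+1})$ is called \textit{phase $j$}, and on it we put $J(u)=j$. In phase $j$ the selector will accept the relative ranks $1,\dots,j$. We write $\dot f=uf'(u)$. Define continuous functions $S,r_1,r_2,\dots$ by $S(1)=r_1(1)=1$, by $r_k(1)=0$ for $k\ge2$, and, in phase $j$, by the triangular system
\begin{equation}\label{eq:r}
\dot S=-jS,\qquad\dot r_k=(k-1)r_{k-1}-kr_k-S\,\one\{k\le j\}.
\end{equation}
Terms with index $0$ have coefficient zero and are omitted. Phase $j$ ends at the first moment $u_{j+1}>u_j$ at which $r_j=r_{j+1}$. Informally, $r_k$ is the probability that the selector still owes to the $k$th best candidate seen so far, and she serves the largest debts.

The differences $g_k=r_k-r_{k+1}$ satisfy, in phase $j$,
\begin{equation}\label{eq:g}
\dot g_k=(k-1)g_{k-1}-(k+1)g_k-S\,\one\{k=j\}.
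\end{equation}

\begin{lemma}\label{lem:phases}
For every $j$ we have $g_j(u_j)>0$ and
\begin{equation}\label{eq:length}
u_{j+1}-u_j=u_j\,g_j(u_j)/S(u_j).
\end{equation}
In particular, $u_2=2$. In phase $j$ we have $g_k=0$ for $k<j$, and $g_{k+1}\ge\gamma g_k$ and $g_k\ge0$ for all $k$.
\end{lemma}
\begin{proof}
Put $\Delta_k=g_{k+1}-\gamma g_k$. Assume that at time $u_j$ we have $g_k=0$ for $k<j$, $g_j>0$, and $g_k,\Delta_k\ge0$ for all $k$. This is true for $j=1$, since $\gamma(1)=0$.

By \eqref{eq:g}, the functions $g_k$ with $k<j$ stay equal to zero. Next, $(u^{j+1}g_j)'=-u^jS=-u_j^jS(u_j)$ is a negative constant, which gives \eqref{eq:length}. For $k>j$ we have $(u^{k+1}g_k)'=(k-1)u^kg_{k-1}$. By induction on $k$, all $g_k$ stay non-negative on $[u_j,u_{j+1}]$, and $g_{j+1}(u_{j+1})>0$.

For $k<j$ we have $\Delta_k=g_{k+1}\ge0$. For $k\ge j$, equation \eqref{eq:g} and $\dot\gamma=1-\gamma$ give
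\[
\dot\Delta_k=(k-1)\Delta_{k-1}-(k+2)\Delta_k+\gamma S\,\one\{k=j\}.
\]
By induction on $k\ge j$, the function $u^{k+2}\Delta_k$ is non-decreasing and hence non-negative. So the assumption holds again at $u_{j+1}$. \qed
\end{proof}

For $u\ge v$ let $P_k^{j,v}(u)=\binom{k-1}{j-1}(v/u)^j(1-v/u)^{k-j}$, understood as $0$ for $k<j$. These functions solve $\dot P_k=(k-1)P_{k-1}-kP_k$, equal $\one\{k=j\}$ at $u=v$, and sum to $1$ over $k$. Variation of constants in \eqref{eq:r} therefore gives
\begin{equation}\label{eq:duhamel}
r_k(u)=\frac{\gamma(u)^{k-1}}u-\int_1^uS(v)\sum_{j\le J(v)}P_k^{j,v}(u)\,\frac{dv}v.
\end{equation}
Summing over $k$ we get $\sum_kr_k(u)=1-\int_1^uS(v)J(v)\,dv/v=S(u)$. In particular $r_k\to0$ as $k\to\infty$, so by Lemma~\ref{lem:phases}
\begin{equation}\label{eq:sum}
r_1\ge r_2\ge\dots\ge0,\qquad S=\sum_kr_k=\sum_kkg_k.
\end{equation}
We put $\Lambda=-\ln S$.

\begin{lemma}\label{lem:speed}
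We have $u_{j+1}-u_j\le1/j$ for all $j$, and $u_j\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:sum} and Lemma~\ref{lem:phases}, at time $u_j$ we have $S\ge jg_j\sum_{i\ge0}\gamma^i=ju_jg_j$. With \eqref{eq:length} this proves the first claim.

At time $u_j$ we have $r_1=\dots=r_j$, and $r_k\le\gamma^{k-1}/u_j$ by \eqref{eq:duhamel}. Hence $S(u_j)\le j\gamma(u_j)^{j-1}$. If the sequence $u_j$ were bounded, $\Lambda(u_j)$ would grow at least linearly in $j$. But $\dot\Lambda=j$ in phase $j$, so summation by parts would give
\[
\ln u_{m+1}=\sum_{j=1}^m\frac{\Lambda(u_{j+1})-\Lambda(u_j)}j\ge\sum_{j=2}^m\frac{\Lambda(u_j)}{j(j-1)}\to\infty,
\]
a contradiction. \qed
\end{proof}

The next lemma says that when $S$ is small, the number of the phase is already large. This makes $S$ continue to fall quickly.

\begin{lemma}\label{lem:barrier}
There is an absolute constant $c>0$ such that $S(u_m)\ge c\,u_m^{-3}\gamma(u_m)^m$ for all $m\ge3$.
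\end{lemma}
\begin{proof}
Put $w=u_3-1>1$, and for $u\ge u_3$ let
\[
A_k(u)=(k-1)\ln\frac{u-1}{u-w}=\int_1^w\frac{k-1}{u-y}\,dy.
\]
This is increasing in $k$ and non-increasing in $u$. For $j\ge3$ and $y\le w$, Lemma~\ref{lem:speed} gives $u_j-y\ge1\ge(j-1)(u_{j+1}-u_j)$, and hence $\frac{j-1}{u_j-y}\le\frac j{u_{j+1}-y}$. So $A_j(u_j)$ is non-decreasing in $j\ge3$.

Define the absolute constant $c_0>0$ by $g_3(u_3)=c_0u_3^{-2}\gamma(u_3)^2$. Fix $m\ge3$ and let
\begin{align*}
G_k(u)&=c_0u^{-2}\Bigl[(1-1/u)^{k-1}-e^{A_m(u_m)}(1-w/u)^{k-1}\Bigr]\\
&=c_0u^{-2}\gamma(u)^{k-1}\bigl[1-e^{A_m(u_m)-A_k(u)}\bigr].
\end{align*}
Differentiating the first form shows that $\dot G_k=(k-1)G_{k-1}-(k+1)G_k$. We prove by induction on $k$ that $g_k\ge G_k$ on $[u_3,u_m]$.

If $k\le j=J(u)$, then $A_k(u)\le A_j(u_j)\le A_m(u_m)$, so $G_k(u)\le0\le g_k(u)$. This settles $k\le3$, and for $k>3$ it settles the times $u\ge u_k$. For $k>3$, Lemma~\ref{lem:phases} gives $g_k(u_3)\ge c_0u_3^{-2}\gamma(u_3)^{k-1}\ge G_k(u_3)$. For $u_3<u<\min\{u_k,u_m\}$, equation \eqref{eq:g} gives
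\[
\bigl(u^{k+1}(g_k-G_k)\bigr)'=(k-1)u^k(g_{k-1}-G_{k-1})\ge0.
\]
This completes the induction. Finally, by \eqref{eq:sum},
\[
S(u_m)\ge g_{m+1}(u_m)\ge G_{m+1}(u_m)=c_0u_m^{-2}\gamma(u_m)^m\,\frac{w-1}{u_m-1},
\]
and we can take $c=c_0(w-1)$. \qed
\end{proof}

\begin{theorem}\label{thm:imitate}
There is an absolute constant $c>0$ such that for all sufficiently small $\theta>0$ some schedule has $q_k=\theta\lambda^{k-1}-r_k$, where
\[
r_1\ge r_2\ge\dots\ge0\qquad\text{and}\qquad\sum_kr_k\le\exp\bigl(-c\sqrt\theta\,e^{1/\theta}\bigr).
\]
\end{theorem}
\begin{proof}
Put $\alpha_j(t)=\one\{t\ge\theta u_j\}$. Since $u_j\to\infty$, this is a schedule. The probability that it marks nobody before time $t\ge\theta$ is $S(t/\theta)$. Substitute $u=1/\theta$ and $t=\theta v$ in \eqref{eq:duhamel}. By Lemma~\ref{lem:formula} we get $r_k(1/\theta)=\theta\lambda^{k-1}-q_k$. In view of \eqref{eq:sum}, it remains to show that $\Lambda(u)\ge c\,e^u/\sqrt u$ for $u\ge u_3$.

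Let $u$ lie in phase $j\ge3$. By Lemma~\ref{lem:speed}, $u<u_{j+1}\le2+\ln j$, so $jL(u)\ge e^{u-2}/u$. By Lemma~\ref{lem:barrier},
\[
\Lambda(u)\le\Lambda(u_{j+1})\le(j+1)L(u)+3\ln(u+1)+O(1)\le jL(u)\bigl(1+O(u^{-2})\bigr).
\]
Since $\Lambda'(u)=j/u$, it follows from \eqref{eq:L} that
\[
(\ln\Lambda)'(u)\ge1-\frac1{2u}-O(u^{-2}).
\]
Integrating from $u_3$, where $\Lambda>0$, gives $\ln\Lambda(u)\ge u-\frac12\ln u-O(1)$. \qed
\end{proof}

\subsection*{B\quad The limit of imitation}

Fix $0<\ep\le1$ and $B>0$. Suppose that for infinitely many $n$ we are given a rank-based stopping time $M$ such that
\begin{equation}\label{eq:tail}
\P[R>m]\le e^{-B}+\lambda^m\qquad\text{for all }m\ge1.
\end{equation}
Then $\P[R>m]\le2\lambda^m$ whenever $\ep m\le B$. All limits below are taken along these $n$. For $0<u<1/\theta$ put $i(u)=\lfloor\theta un\rfloor$ and $Z(u)=\liminf\P[M>i(u)]$.

\begin{lemma}\label{lem:step}
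Let $0<v<u<1/\theta$ and $u>1$. For every integer $j$ with $1\le j\le B(u-1)$,
\[
Z(u)\ge Z(v)\,(v/u)^j-8j\,e^{-jL(u)}.
\]
\end{lemma}
\begin{proof}
Let $E$ be the event that $M\le i(u)$ and the selected candidate is not among the $j$ best of the first $i(u)$ arrivals. Suppose that $M>i(v)$ and that the arrivals $i(v)+1,\dots,i(u)$ all have relative rank above $j$. Then $M>i(u)$ or $E$ occurs. By the independence of the relative ranks, for large $n$,
\[
\P[M>i(u)]+\P[E]\ge\P[M>i(v)]\prod_{i=i(v)+1}^{i(u)}\Bigl(1-\frac ji\Bigr).
\]
The product tends to $(v/u)^j$, so it remains to bound $\P[E]$.

Put $t=\theta u$, $s=(t-\theta)/\lambda\in(0,1)$ and $m=\lfloor j/s\rfloor$. As $\ep\lambda\le\theta$, we have $\ep m\le j/(u-1)\le B$. Let $D$ be the event that exactly $j$ of the $m$ best candidates are among the first $i(u)$ arrivals. It depends only on the set of these arrivals, while $E$ depends only on their relative order and the selector's coins. So $D$ and $E$ are independent. Together they imply $R>m$, and hence $\P[D]\,\P[E]\le2\lambda^m$. Moreover,
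\[
\P[D]\to\binom mjt^j(1-t)^{m-j}=\lambda^me^{jL(u)}\binom mjs^j(1-s)^{m-j}.
\]
Since $ms\le j<(m+1)s$, the number $j$ is a mode of the binomial distribution with parameters $m$ and $s$. By Markov's inequality this distribution puts mass at least $1/2$ on $\{0,\dots,2j-1\}$, so its mode has mass at least $1/(4j)$. Therefore $\limsup\P[E]\le8je^{-jL(u)}$. \qed
\end{proof}

\begin{lemma}\label{lem:start}
If $B\ge40$, then $Z(3/2)\ge e^{-16}$.
\end{lemma}
\begin{proof}
Note that $3/2<1/\theta$, as $\ep\le1$. Let $m=\lceil8/\ep\rceil$, so that $\ep m\le9$. The event that none of the $m$ best candidates is among the first $i(3/4)$ arrivals is independent of the event $M\le i(3/4)$, and together they imply $R>m$. The probability of the former tends to $(1-3\theta/4)^m=(\frac14+\frac34\lambda)^m\ge\lambda^{3m/4}$. Hence $1-Z(3/4)\le2\lambda^{m/4}\le2e^{-2}<1/2$. Lemma~\ref{lem:step} with $j=20$ now gives $Z(3/2)\ge2^{-21}-160\cdot3^{-20}>e^{-16}$. \qed
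\end{proof}

\begin{theorem}\label{thm:impossible}
There is an absolute constant $C$ with the following property. If $0<\ep\le1$ and $B=C\sqrt\theta\,e^{1/\theta}$, then for all sufficiently large $n$ no rank-based stopping time satisfies \eqref{eq:tail}.
\end{theorem}
\begin{proof}
Fix an integer $y_0\ge16$ such that $24e^3y^3\le e^{\sqrt y}$ for all $y\ge y_0$. Put $v_{y_0}=3/2$, and for integers $y\ge y_0$ let
\[
j_y=\Bigl\lceil\frac{y+\sqrt y}{L(v_y)}\Bigr\rceil,\qquad v_{y+1}=v_y\exp\Bigl(\frac{1-1/y}{j_y}\Bigr).
\]
By \eqref{eq:L}, $v_{y+1}-v_y\le2v_y/j_y\le4/y$, so $v_y\le y$. Also $j_y\le2yv_y+1$ and $L(v_y)-L(v_{y+1})\le2/j_y$. Consequently
\begin{equation}\label{eq:jy}
j_y\le3y^2,\qquad j_y\le7y(v_y-1),\qquad j_yL(v_{y+1})\ge y+\sqrt y-2.
\end{equation}

Let $\Psi(u)=\int_{3/2}^u\frac{dv}{vL(v)}$. By \eqref{eq:L}, $\Psi(u)=u-\frac12\ln u+O(1)$. As $L$ is decreasing,
\[
\Psi(v_{y+1})-\Psi(v_y)\ge\frac{1-1/y}{j_yL(v_y)}\ge\frac{1-1/y}{y+\sqrt y+2}=\frac1y-O(y^{-3/2}).
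\]
Thus $\Psi(v_y)\ge\ln y-O(1)$, and in particular $v_y\to\infty$. Let $Y$ be the last index with $v_Y<1/\theta$. Then $\ln Y\le\Psi(1/\theta)+O(1)$, so we can choose an absolute constant $C$ such that $7Y\le C\sqrt\theta\,e^{1/\theta}=B$.

Suppose that \eqref{eq:tail} holds for infinitely many $n$. We show that $Z(v_y)\ge e^{-y}$ for $y_0\le y\le Y$. The case $y=y_0$ follows from Lemma~\ref{lem:start}. For $y<Y$, by \eqref{eq:jy} we may apply Lemma~\ref{lem:step} with $v=v_y$, $u=v_{y+1}$ and $j=j_y$. It gives
\[
Z(v_{y+1})\ge e^{-y-1+1/y}-24y^2e^{2-y-\sqrt y}\ge e^{-y-1}\bigl(e^{1/y}-1/y\bigr)\ge e^{-y-1},
\]
which completes the induction.

Finally, if $M>i(v_Y)$ and all arrivals after step $i(v_Y)$ have relative rank above $j_Y$, then $R>j_Y$. Since $1/\theta\le v_{Y+1}$,
\[
\liminf\P[R>j_Y]\ge Z(v_Y)(\theta v_Y)^{j_Y}\ge e^{-Y-1}.
\]
On the other hand $\ep=L(1/\theta)\ge L(v_{Y+1})$, so \eqref{eq:tail} and \eqref{eq:jy} give
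\[
\P[R>j_Y]\le e^{-7Y}+e^{2-Y-\sqrt Y}.
\]
For $Y\ge16$ the right-hand side is smaller than $e^{-Y-1}$, a contradiction. \qed
\end{proof}

\end{document}
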